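# On the minimal teaching sets of threshold functions on unequally spaced grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an equally spaced planar grid, every threshold function is determined by its values at four points. In dimension $d\ge3$ the corresponding number grows with the size of the grid. We show that this growth can be removed by changing the spacing. For every $d\ge2$ and any prescribed numbers (at least two) of levels on the axes, we construct a $d$-dimensional grid on which all minimal teaching sets have at most $2^{d+1}-3$ points. This is optimal within a factor of $2$, since every grid carries a function that needs $2^d$ points. For fixed $d$, a bound independent of the size can be kept with two equally spaced axes, but not with three.

We also prove that on our grids the average cardinality of the minimal teaching sets tends to $2d$ as the numbers of levels on all axes grow.

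## 1. Introduction

A *grid* is a product $G=A_1\times\dots\times A_d$ of finite sets of real numbers, each with at least two elements, called *levels*. A function $g:G\to\{0,1\}$ is *threshold* if some hyperplane has the zeros of $g$ on one side and the ones on the other. A *teaching set* of $g$ is a subset of $G$ on which no other threshold function agrees with $g$. Every threshold function has a unique inclusion-minimal teaching set $T(g)$.

The classical case is that of the equally spaced levels $E_n=\{0,1,\dots,n-1\}$. On $E_m\times E_n$ every set $T(g)$ has $3$ or $4$ points [8, 11]. Alekseyev, Basova and Zolotykh [1] counted the functions of both kinds and showed that the average of $|T(g)|$ tends to $7/2$. No constant bound holds on $E_n^d$ for $d\ge3$. There the maximum of $|T(g)|$ has order $\log^{d-2}n$; the lower bound is due to Shevchenko and Zolotykh [8], and the upper bound to Chirkov and Zolotykh [5].

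Here we study how far the planar bound extends when the levels may be chosen freely. In every dimension $d\ge2$ we obtain grids of any prescribed size on which $|T(g)|\le 2^{d+1}-3$ for all $g$ (Theorem 7). A constant function needs $2^d$ points on any grid, so arbitrarily many levels cost less than twice as much as two. To our knowledge, no bound independent of the size was known for any family of grids with $d\ge3$ and all sides growing.

We raise the lower bound to $5\cdot2^{d-2}$ when the first two axes have at least three levels each and form a grid with no three points on an oblique line (Theorem 8). We then show that, for fixed $d\ge k\ge 2$, the best bound for a grid of side $n$ with $k$ equally spaced axes has order $\log^{k-2}n$ (Theorem 11). Finally, we prove that the average of $|T(g)|$ on our grids tends to $2d$ as all sides grow (Theorem 15). In the plane this limit is $4$ rather than $7/2$.

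We remark that our domains are a version of the *stretched grid*, which Bukh, Matoušek and Nivasch [4] introduced to prove lower bounds for weak $\varepsilon$-nets. The hierarchy of scales is theirs, and we only adapt its rate of growth. For recent results on the average of $|T(g)|$ on the Boolean cube, see [2, 9].

## 2. Definitions and known results

Let $M_\nu(g)=\{x\in G: g(x)=\nu\}$ for $\nu\in\{0,1\}$. An affine function $U$ *separates* $g$ if $U<0$ on $M_0(g)$ and $U>0$ on $M_1(g)$. Thus $g$ is threshold iff some $U$ separates it. A point is *essential* for a threshold function if changing the value at this point alone gives another threshold function.

**Lemma 1** ([3, 8]). *The set $T(g)$ consists of the essential points of $g$. A point $p$ is essential iff some affine function $U$ satisfies*
$$U(p)=0,\qquad U<0\ \text{ on } M_0(g)\setminus\{p\},\qquad U>0\ \text{ on } M_1(g)\setminus\{p\}. \tag{1}$$

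The cited papers treat equally spaced grids, but the argument is general. The functions separating $g$ form an open polyhedral cone, and distinct points $p$ give distinct hyperplanes $H_p=\{U:U(p)=0\}$. Both essentiality and (1) say that $H_p$ carries a facet of this cone, and the facet inequalities define the cone.

We denote by $t(G)$ the number of threshold functions on $G$. The maximum and the average of $|T(g)|$ over these functions are $\sigma(G)$ and $\overline\sigma(G)$.

**Theorem 2** ([5, 8, 11]). *We have $\sigma(E_m\times E_n)=4$ for $m,n\ge2$. For fixed $d\ge2$, $\sigma(E_n^d)=\Theta(\log^{d-2}n)$ as $n\to\infty$.*

For a nonempty $I\subseteq\{1,\dots,d\}$, let $G_I=\prod_{i\in I}A_i$. Fixing the coordinates outside $I$ gives an *$I$-section* of $G$, which we identify with $G_I$. The $\{1,\dots,d-1\}$-sections are called *layers*.

We will use two consequences of (1). An essential point remains essential for the restriction of $g$ to any section through it. Also, an essential point never lies strictly between two grid points at which $g$ has equal values.

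The next reduction is standard (cf. [3, 5]).

**Lemma 3.** *If a threshold function on a grid $Y\times B$ has the form $g(y,z)=h(y)$, then $T(g)=T(h)\times\{\min B,\max B\}$. Hence $\sigma(Y\times B)\ge2\sigma(Y)$, and $\sigma(G)\ge 2^d$ for every $d$-dimensional grid $G$.*

*Proof.* The inclusion $\subseteq$ follows from the two consequences above. Conversely, let $u$ satisfy (1) for $h$ and $y$, and let $b\in\{\min B,\max B\}$. For a small $\eta$ of suitable sign, $u+\eta(z-b)$ satisfies (1) for $g$ and $(y,b)$. The last claim follows because every threshold function on a one-dimensional grid has exactly two essential points. ∎

## 3. Stretched grids

For a grid $Y$ and an affine function $u$ on its ambient space, let $\|u\|=\max_{y\in Y}|u(y)|$. This is a norm, since $Y$ affinely spans the space.

**Lemma 4.** *For every grid $Y$ there is a number $K=K(Y)>1$ such that the following hold for every affine function $u$.*

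(a) *Let $u\ne0$ and $|\theta|\le\|u\|$. Then there are an affine function $u^\circ\ne0$ and a number $\theta^\circ$ with the following property. Let $\varphi(u,\theta)$ be any of the quantities $u(y)$ or $u(y)+\theta$ with $y\in Y$, or the coefficient of a variable in $u$. If $\varphi(u^\circ,\theta^\circ)\ne0$, then $\varphi(u,\theta)$ has the same sign and $|\varphi(u,\theta)|>\|u\|/K$.*

(b) *If $y\in Y$ lies in the affine hull of $Y'\subseteq Y$ and $u(y)\ne0$, then $|u(y)|<K\max_{Y'}|u|$.*

(c) *Let $\Gamma\subseteq Y$ be a minimal affinely dependent set. Suppose that the values of $u$ on $\Gamma$ are positive, and any two distinct values differ by a factor of at least $K$. Then each value is taken at least twice on $\Gamma$.*

*Proof.* Each property persists when $K$ increases, so we treat them separately.

Suppose that (a) fails for every integer $K\ge2$, and scale the counterexamples $(u_K,\theta_K)$ so that $\|u_K\|=1$. A subsequence converges to some $(u^\circ,\theta^\circ)$ with $\|u^\circ\|=1$. There are finitely many quantities $\varphi$, and all are continuous. So this limit has the required property for every sufficiently late term of the subsequence, a contradiction.

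Every minimal affinely dependent set $\Gamma\subseteq Y$ carries coefficients $c_y\ne0$ such that $\sum_{y\in\Gamma}c_yu(y)=0$ for all affine $u$. Fix such coefficients for each $\Gamma$. Take $K$ so large that
$$K|s|>\sum_{y\in\Gamma}|c_y|$$
for every $\Gamma$ and every nonzero sum $s$ of some of its coefficients.

Property (b) is trivial if $y\in Y'$. Otherwise $y\in\Gamma\subseteq Y'\cup\{y\}$ for some $\Gamma$, and (b) follows by solving the dependence for $u(y)$.

For (c), group the terms of the dependence by the value of $u$. Suppose that some group has a nonzero sum of coefficients $s$, and take such a group with the largest value $\beta$. Then $|s|\beta\le\sum_{y\in\Gamma}|c_y|\,\beta/K$, which is impossible. So every group has sum zero and therefore has at least two terms. ∎

We call the pair $(u^\circ,\theta^\circ)$ in (a) a *rounding* of $(u,\theta)$.

A set $B=\{\beta_1<\dots<\beta_n\}$ is *stretched over* $Y$ if $\beta_1>0$ and $\beta_{k+1}\ge K(Y)\beta_k$ for all $k<n$. A grid $G$ is *stretched* if $A_i$ is stretched over $G_I$ for every $i\ge2$ and every nonempty $I\subseteq\{1,\dots,i-1\}$. In that case all the grids $G_I$ are stretched too.

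Stretched grids with integer levels exist for all sizes $n_1,\dots,n_d\ge2$. Take $A_1=E_{n_1}$ and $A_i=\{1,K_i,\dots,K_i^{n_i-1}\}$, choosing sufficiently large integers $K_2,\dots,K_d$ one after another.

**Lemma 5.** *Let $G$ be a stretched grid. Let $F$ be a $j$-dimensional affine subspace that contains no line parallel to a coordinate axis. Then $|F\cap G|\le2^j$.*

*Proof.* We use induction on $d+j$. The case $j=0$ is trivial and includes $d=1$. We may assume that $F\cap G$ spans $F$. If $x_d$ is constant on $F$, we pass to a layer.

Otherwise let $\beta$ be the largest value of $x_d$ on $F\cap G$. The points of $F\cap G$ with $x_d=\beta$ lie in a proper subspace of $F$.

Since $F$ contains no line parallel to the last axis, we have $x_d=u(x_1,\dots,x_{d-1})$ on $F$ for some affine $u$. At the remaining points of $F\cap G$ we have $0<u\le\beta/K$, where $K=K(G_{\{1,\dots,d-1\}})$. By Lemma 4(b), their affine hull contains no point of $F\cap G$ with $x_d=\beta$. So they also lie in a proper subspace of $F$. Each of the two parts has at most $2^{j-1}$ points. ∎

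## 4. Largest cardinality of minimal teaching sets

### 4.1. Upper bound

On a stretched grid the last variable behaves almost as if it had two levels, because all layers below a certain one merge under rounding. Our argument does not show that essential points remain essential after this merging, so we count a larger set of points.

Fix $\varepsilon\in\{-1,1\}^d$, and write $p\preceq q$ if $\varepsilon_i(q_i-p_i)\ge0$ for all $i$. Let $g:G\to\{0,1\}$ be arbitrary. An affine function $U=a_1x_1+\dots+a_dx_d-a_0$ *supports* $g$ if
$$\varepsilon_ia_i>0\ \text{ for all } i,\qquad U\le0\ \text{ on } M_0(g),\qquad U\ge0\ \text{ on } M_1(g).$$
A zero of $g$ is *tight* if some supporting function vanishes at it. The definition gives two properties.

**(P1)** If $p$ is a tight zero, $p\preceq q$ and $q\ne p$, then $g(q)=1$.

**(P2)** A tight zero remains tight for the restriction of $g$ to any section through it, with the same signs $\varepsilon_i$.

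**Lemma 6.** *On a $d$-dimensional stretched grid, every function $g$ has at most $2^d-1$ tight zeros. If $d\ge2$ and $\varepsilon_d=1$, it has at most $2^d-2$.*

*Proof.* We use induction on $d$. For $d=1$ the claim follows from (P1). Let $d\ge2$. Write $G=Y\times\{\beta_1<\dots<\beta_n\}$, $K=K(Y)$ and $g_k(y)=g(y,\beta_k)$.

Put $\nu=1$ if $\varepsilon_d=1$, and $\nu=0$ otherwise. Let $r$ be the largest index such that $g_r$ is not identically $\nu$, with $r=0$ if there is none.

If $\varepsilon_d=1$, the layers above $r$ contain no zeros. If $\varepsilon_d=-1$, these layers, if any, form a box of zeros, and by (P1) only its $\preceq$-greatest point can be tight. So it suffices to assume $r\ge1$ and prove that

$$\text{the layers } 1,\dots,r \text{ contain at most } 2^d-2 \text{ tight zeros.} \tag{2}$$

Let $U=u(y)+\lambda x_d$ support $g$. At a point with $g_r(y)\ne\nu$ we have $\varepsilon_d(u(y)+\lambda\beta_r)\le0$. Hence $\|u\|\ge|\lambda|\beta_r>0$, and $(u,\lambda\beta_r)$ has a rounding $(u^\circ,\theta^\circ)$. For $k<r$ we have
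$$|\lambda|\beta_k\le\|u\|/K. \tag{3}$$
By Lemma 4(a), for $k<r$ the value $U(y,\beta_k)$ has the sign of $u^\circ(y)$ whenever the latter is nonzero. Likewise, $U(y,\beta_r)$ has the sign of $u^\circ(y)+\theta^\circ$ whenever the latter is nonzero. Therefore
$$u^\circ(y)<0\Rightarrow g_k(y)=0,\qquad u^\circ(y)>0\Rightarrow g_k(y)=1\qquad(k<r), \tag{4}$$
$$u^\circ(y)+\theta^\circ<0\Rightarrow g_r(y)=0,\qquad u^\circ(y)+\theta^\circ>0\Rightarrow g_r(y)=1. \tag{5}$$
Moreover, the coefficient of $x_i$ in $u^\circ$ either vanishes or has sign $\varepsilon_i$.

For each tight zero $p=(y,\beta_k)$ with $k<r$, choose a supporting function that vanishes at $p$, and a rounding $(u_p^\circ,\theta_p^\circ)$ as above. For this function $|u(y)|=|\lambda|\beta_k$, so (3) and Lemma 4(a) give
$$u_p^\circ(y)=0. \tag{6}$$

*Case 1: every function $u_p^\circ$ involves all of $x_1,\dots,x_{d-1}$.* This includes the case in which there is no such $p$.

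Let $k^*=1$ if $\varepsilon_d=1$, and $k^*=r-1$ otherwise. Take a tight zero $p=(y,\beta_k)$ with $k<r$. Then $(y,\beta_{k^*})\preceq p$. Either this point equals $p$, or the supporting function chosen for $p$ is negative there. In both cases $g_{k^*}(y)=0$.

By (4), $u_p^\circ$ supports $g_{k^*}$. So by (6), $y$ is a tight zero of $g_{k^*}$. The map $p\mapsto y$ is injective by (P1). By induction, the layers below $r$ together contain at most $2^{d-1}-1$ tight zeros. The same bound holds for the layer $r$ by (P2) and induction. This proves (2).

*Case 2: some function $u_p^\circ$ omits a variable.* We fix this one rounding, denote it by $(u^\circ,\theta^\circ)$, and use it to count all the tight zeros.

Split $\{1,\dots,d-1\}$ into the set $I$ of variables that occur in $u^\circ$ and the set $J$ of the others. Put $e=|I|$ and $c=|J|$, so that $e+c=d-1$. We have $c\ge1$ by assumption. We also have $e\ge1$, since $u^\circ$ is nonzero and vanishes somewhere by (6). We regard $u^\circ$ as a function of $x_I\in G_I$.

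By (4), every tight zero $x$ below the layer $r$ satisfies $u^\circ(x_I)\le0$.

- Suppose that $u^\circ(x_I)=0$. By Lemma 5 applied to $G_I$, there are at most $2^{e-1}$ such $x_I$. Each determines a $(J\cup\{d\})$-section, of dimension $c+1<d$. By (P2) and induction, this section contains at most $2^{c+1}-1$ tight zeros.
- Suppose that $u^\circ(x_I)<0$. By (4), the box $\{x_I\}\times G_J\times\{\beta_1,\dots,\beta_{r-1}\}$ consists of zeros. By (P1), $x$ is its $\preceq$-greatest point. Hence all tight zeros of this kind lie in a single $I$-section, and there are at most $2^e-1$ of them.

In the layer $r$ we argue in the same way, using (5), the function $u^\circ+\theta^\circ$ and the $J$-sections. This layer contains at most $2^{e-1}(2^c-1)+2^e-1$ tight zeros. Since $2\le 2^c$, the total is at most
$$2^{e-1}(2^{c+1}-1)+2^{e-1}(2^c-1)+2(2^e-1)=2^{e-1}(3\cdot2^c+2)-2\le2^{e+c+1}-2.$$
This proves (2). ∎

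**Theorem 7.** *Every stretched grid $G$ of dimension $d\ge2$ satisfies*
$$\sigma(G)\le2^{d+1}-3.$$
*Consequently, for all $n_1,\dots,n_d\ge2$, the minimum of $\sigma(G)$ over the grids of size $n_1\times\dots\times n_d$ lies between $2^d$ and $2^{d+1}-3$.*

*Proof.* Suppose first that the threshold function $g$ depends on every variable. For each $i$, choose a zero $q$ and a one $q'$ that differ only in the $i$th coordinate. Let $\varepsilon_i$ be the sign of $q'_i-q_i$.

Let $p$ be essential and let $U$ satisfy (1). At most one of $q,q'$ equals $p$, so $U(q)<U(q')$. Thus the coefficient of $x_i$ in $U$ has sign $\varepsilon_i$, and $U$ supports $g$.

Hence every essential zero is a tight zero of $g$ with respect to $\varepsilon$. Similarly, every essential one is a tight zero of $1-g$ with respect to $-\varepsilon$. One of $\varepsilon_d$ and $-\varepsilon_d$ equals $1$, so Lemma 6 gives
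$$|T(g)|\le(2^d-1)+(2^d-2)=2^{d+1}-3.$$

Now let $g$ depend on exactly $j<d$ variables. If $j\ge2$, Lemma 3 and the case just treated give $|T(g)|\le2^{d-j}(2^{j+1}-3)$. If $j\le1$, Lemma 3 gives $|T(g)|=2^d$. Both quantities are at most $2^{d+1}-3$. The lower bound is contained in Lemma 3. ∎

### 4.2. Lower bound

For $d=2$, Theorem 7 gives $5$ where the equally spaced grid has $4$. The next result shows that the value $4$ depends on exact collinearities. We call a line in the plane *oblique* if it is parallel to neither axis.

**Theorem 8.** *Let $G=A_1\times\dots\times A_d$ be a grid with $d\ge2$ and $|A_1|,|A_2|\ge3$. If no oblique line contains three points of $A_1\times A_2$, then $\sigma(G)\ge5\cdot2^{d-2}$.*

*Proof.* By Lemma 3 we may assume $d=2$. After a translation, $A_1=\{0=\alpha_0<\dots<\alpha_m\}$ and $A_2=\{0=\beta_0<\dots<\beta_n\}$.

Take a grid point inside the bounding rectangle. It is not on the diagonal joining $(\alpha_m,0)$ and $(0,\beta_n)$. After a half-turn about the centre of the rectangle, if necessary, it lies on the same side of this diagonal as the origin. Then so does $(\alpha_1,\beta_1)$.

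For $i,j\ge1$ put $\psi(i,j)=\alpha_1/\alpha_i+\beta_1/\beta_j$. We have $\psi(m,n)<1$, while $\psi(i,j)>1$ if $i=1$ or $j=1$. The value $1$ never occurs, because $(\alpha_i,0)$, $(\alpha_1,\beta_1)$ and $(0,\beta_j)$ are not collinear.

Choose a coordinatewise minimal pair $(i,j)$ with $\psi(i,j)<1$. Then $i,j\ge2$, and $\psi>1$ at $(i-1,j)$, $(i,j-1)$ and $(i-1,j-1)$.

Let the zeros of $g$ be the points $(\alpha_k,0)$ with $k<i$ and the points $(0,\beta_l)$ with $l<j$. The function $a_1x_1+a_2x_2-1$ separates $g$ iff
$$\frac1{\alpha_i}<a_1<\frac1{\alpha_{i-1}},\qquad \frac1{\beta_j}<a_2<\frac1{\beta_{j-1}},\qquad \alpha_1a_1+\beta_1a_2>1.$$
This region is a rectangle with exactly one corner cut off, so it is a pentagon. A generic point of each side gives a function satisfying (1) for the corresponding grid point. Hence $g$ has five essential points. ∎

By Lemma 5, an oblique line contains at most two points of a planar stretched grid. So Theorems 7 and 8 give the following.

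**Corollary 9.** *Let $G$ be a stretched grid with $d\ge2$ and $|A_1|,|A_2|\ge3$. Then*
$$5\cdot2^{d-2}\le\sigma(G)\le2^{d+1}-3.$$
*In particular, $\sigma(G)=5$ for $d=2$.*

For $d\ge3$ we do not know the exact value, nor whether some grids with all sides large attain $2^d$.

## 5. Grids with equally spaced axes

We now add one stretched axis to an arbitrary grid. As before, $g_k$ denotes the restriction of $g$ to the $k$th layer.

**Lemma 10.** *Let $Y$ be a grid of dimension $d-1$, and let $B$ be stretched over $Y$. For every threshold function $g$ on $Y\times B$, there are at most $2d$ indices $k$ with $g_k\ne g_{k+1}$. Moreover,*
$$\sigma(Y\times B)\le(4d+2)\,\sigma(Y).$$

*Proof.* Let $B=\{\beta_1<\dots<\beta_n\}$, and let $u(y)+\lambda x_d$ separate $g$. If $g_k(y)\ne g_{k+1}(y)$, then
$$|\lambda|\beta_k<|u(y)|<|\lambda|\beta_{k+1}.$$
Suppose that there are $2d+1$ such indices. Taking every other one, we obtain points $y_0,\dots,y_d\in Y$ with $|u(y_{i+1})|>K(Y)\,|u(y_i)|>0$. By Lemma 4(b), none of them lies in the affine hull of its predecessors. This is impossible in $\mathbb R^{d-1}$.

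So the layers form at most $2d+1$ runs on which $g_k$ does not change. An essential point lies in the first or the last layer of its run, and each layer contains at most $\sigma(Y)$ essential points. ∎

**Theorem 11.** *Fix $d\ge k\ge2$. As $n\to\infty$, the minimum of $\sigma(G)$ over the grids $G=E_n^k\times A_{k+1}\times\dots\times A_d$ with all $|A_i|=n$ is $\Theta(\log^{k-2}n)$. It is therefore bounded iff $k=2$.*

*Proof.* By Lemma 3, every such grid has $\sigma(G)\ge\sigma(E_n^k)$. If each $A_i$ is stretched over the product of the preceding axes, then Lemma 10 gives
$$\sigma(G)\le\sigma(E_n^k)\prod_{i=k+1}^d(4i+2).$$
It remains to apply Theorem 2. ∎

For example, $\sigma(E_m\times E_n\times B)\le56$ whenever $B$ is stretched over $E_m\times E_n$.

Lemma 10 also applies to the identification of an unknown function by *membership queries*, each of which asks for its value at one point.

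**Corollary 12.** *For fixed $d$, a threshold function on a $d$-dimensional stretched grid with at most $n$ levels on each axis can be identified with $O(\log n)$ membership queries.*

*Proof.* For $d=1$ we use binary search. For $d\ge2$ we first identify $g_1$ recursively. The layers equal to $g_1$ are consecutive, because $g$ is monotone in $x_d$. Whether $g_k=g_1$ can be tested on $T(g_1)$, which has at most $2^d$ points. So binary search finds the first different layer with $O(\log n)$ queries. We repeat the procedure from that layer. By Lemma 10 there are at most $2d+1$ rounds. ∎

On $E_n^d$, in contrast, $\Omega(\log^{d-2}n)$ queries are necessary in the worst case, because the queried points must form a teaching set [8].

## 6. Arrangements of hyperplanes and the average cardinality

The hyperplanes $H_p$, $p\in G$, cut the $(d+1)$-dimensional space of affine functions into cones, one for each threshold function. By Theorem 7, for a stretched grid with $d\ge2$ each cone has at most $2^{d+1}-3$ facets. This is a counterpart, in every dimension, of the partition into triangles and quadrilaterals studied in [1].

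We now show that this bound does not come from a scarcity of threshold functions. A stretched grid has asymptotically as many of them as a set in general position.

**Lemma 13** ([6, 10]). *Consider $M\ge1$ hyperplanes through the origin of $\mathbb R^r$, where $r\ge2$. Suppose that $\ell$ lines arise as intersections of these hyperplanes. Then the number of cones lies between $2\ell$ and $2\sum_{i<r}\binom{M-1}{i}$.*

The upper bound is the classical one in [6]. For the lower bound, Zaslavsky's formula [10] gives the number of cones as $\sum_F|\mu(F)|$. Here $F$ runs over all intersections, including the whole space, and $\mu$ is the Möbius function. The numbers $\mu(F)$ are nonzero integers of sign $(-1)^{\operatorname{codim}F}$, and their sum is zero. So the intersections of odd dimension contribute exactly half of the total. Counting threshold functions through such intersections goes back to Zuev [12].

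We call a subset of a grid *scattered* if any two of its points differ in every coordinate.

**Lemma 14.** *Let $\{p_1,\dots,p_d\}$ be a scattered subset of a $d$-dimensional stretched grid, and let $p_0$ be any other point of the grid. Then $p_0,\dots,p_d$ are affinely independent.*

*Proof.* The case $d=1$ is clear. Let $d\ge2$, and let $y_i$ be the projection of $p_i$ along the last axis. By induction, $y_1,\dots,y_d$ are affinely independent. So $p_1,\dots,p_d$ span a hyperplane of the form $x_d=u(y)$.

Suppose that $p_0$ lies in this hyperplane. Then $y_0,\dots,y_d$ are distinct points of $\mathbb R^{d-1}$. They contain a minimal affinely dependent set $\Gamma$, and $|\Gamma|\ge3$. By Lemma 4(c), each value of $u$ on $\Gamma$ is taken at least twice. But $u(y_1),\dots,u(y_d)$ are distinct, so at most one pair of points of $\Gamma$ shares a value. This is a contradiction. ∎

**Theorem 15.** *Fix $d\ge2$. Let $G$ be a $d$-dimensional stretched grid with $N$ points and at least $n$ levels on each axis. Then, as $n\to\infty$,*
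$$t(G)=\frac{2N^d}{d!}\left(1+O\!\left(\frac1n\right)\right),\qquad \overline\sigma(G)=2d+O\!\left(\frac1n\right).$$

*Proof.* As in [1], we count the pairs consisting of a function and one of its essential points. Let $c(p)$ be the number of cones into which the other hyperplanes cut $H_p$. Each of these is a facet of exactly two full-dimensional cones, so
$$\sum_g|T(g)|=2\sum_{p\in G}c(p). \tag{7}$$

With $n_i=|A_i|$, the number of scattered $d$-element sets is
$$v=\frac1{d!}\prod_{i=1}^d n_i(n_i-1)\cdots(n_i-d+1)=\frac{N^d}{d!}\left(1+O\!\left(\frac1n\right)\right).$$
By Lemma 14, for each such set the hyperplanes $H_p$ of its points meet in a line that lies in no other hyperplane of the arrangement. These $v$ lines are therefore distinct.

We apply Lemma 13 in the whole space and in each $H_p$, and obtain
$$2v\le t(G)\le2\sum_{i\le d}\binom{N-1}{i},\qquad 2dv\le\sum_{p\in G}c(p)\le2N\sum_{i\le d-1}\binom{N-2}{i}.$$
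In each chain, the two bounds agree up to a factor $1+O(1/n)$. Together with (7), this gives both formulae. ∎

By a theorem of Fukuda, Tamura and Tokuyama [7], the cones of a central arrangement of rank $d+1\ge3$ have fewer than $2d$ facets on average. Thus stretched grids have asymptotically the largest possible average cardinality of minimal teaching sets, while their maximum cardinality is within a factor of $2$ of the smallest possible.
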